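# Polyhedral Separation within a Factor 1+ε of the Global Optimum in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error function introduced by Astorino and Gaudioso for separating two finite point sets in $\mathbb R^n$ by a convex polyhedron with $h$ hyperplanes. Their successive LP method terminates at an approximate local minimum. We obtain a global guarantee by allowing more hyperplanes. For fixed $n\ge2$ and $\delta>0$, a deterministic algorithm, polynomial in the length of the rational input and in $1/\varepsilon$, finds $O(h^{\lfloor n/2\rfloor+\delta}\varepsilon^{-O(1)})$ hyperplanes whose error is at most $1+\varepsilon$ times the global minimum for $h$ hyperplanes. Neither separability nor a margin is assumed. The exponent $\lfloor n/2\rfloor$ is optimal for $n=2,3$ and, unless P = NP, for $n=4,5$.

**Key Words.** Classification, polyhedral separability, global optimization, approximation algorithms.

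## 1. Introduction

Let $\mathscr A$ and $\mathscr B$ be disjoint nonempty sets of $m$ and $k$ points in $\mathbb R^n$. A single hyperplane that minimizes the average violation of the two sets can be computed by linear programming (Ref. 1). Astorino and Gaudioso (Ref. 2) extended this criterion to $h$ hyperplanes, which are meant to enclose $\mathscr A$ and exclude $\mathscr B$. The resulting error function $f$ is piecewise linear and nonconvex. We denote its global minimum by $f_h^*$.

Theorem 4.1 of Ref. 2 characterizes the local minima of $f$ through a family of up to $h^k$ linear programs. Theorem 4.2 of Ref. 2 shows that a descent method based on these programs stops after finitely many steps. Neither result compares the final error with $f_h^*$. The later treatment by DC programming (Ref. 3) is also local.

Some relaxation is needed for an efficient global method. Deciding whether $f_h^*=0$ is NP-complete for $h=2$ when $n$ is part of the input (Ref. 4), and for $n=3$ when $h$ is part of the input (Ref. 5). Hence, unless P = NP, no finite approximation factor is attainable in polynomial time with exactly $h$ hyperplanes, even in $\mathbb R^3$. Enumeration solves the problem exactly, but uses $k^{O(nh)}$ linear programs.

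The usual relaxation is to allow more hyperplanes, and the guarantees known to us concern separable data. In the plane, a separating polygon with the fewest sides can be found in polynomial time (Ref. 6). In any fixed dimension, covering methods find $O(h\log h)$ separating hyperplanes when $f_h^*=0$ (Refs. 7–8). In high dimension, there are recent subexponential learning algorithms for data labeled by few halfspaces (Ref. 9) or by a polyhedron with a margin (Ref. 10).

These results do not bound $f$ when $f_h^*>0$. The new difficulty is that the hyperplanes must share their errors. A point of $\mathscr A$ is charged only for its largest violation, so hyperplanes that are good one at a time may be poor together.

Our main result, Theorem 4.1, covers arbitrary rational data in fixed dimension $n\ge2$. For fixed $\delta>0$, it gives in polynomial time

$$H\le \Lambda\,h^{\lfloor n/2\rfloor+\delta}\varepsilon^{-\Lambda}\quad\text{hyperplanes with}\quad f\le(1+\varepsilon)f_h^*,$$

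where $\Lambda$ depends only on $n$ and $\delta$. Here $h$ is part of the input, and the bound on $H$ does not depend on $m$, $k$, or the coordinates. For $n=2,3$, it is almost linear in $h$. For $n\ge4$, we prove that $O(h^{2-\delta})$ hyperplanes do not suffice for a polynomial algorithm with factor $4/3$, unless P = NP. Thus the $O(h\log h)$ bound, which remains the better one for separable data, does not extend to error minimization. For $n\ge6$ we do not determine the best exponent, but we give evidence that it grows linearly with $n$.

The proof has two main steps. First, we partition a point set so that *every* polyhedron with $h$ facets is compatible with the partition at most of the points. This step is built on two partition theorems of Matoušek (Refs. 11–12). Second, we turn such partitions into convex constraints on the vector of pointwise errors. We use these constraints in a round-or-cut scheme of the kind introduced in Ref. 13. The rounding uses the reweighting and net technique of Refs. 7–8.

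Section 2 collects the facts needed about the error function. Section 3 constructs the partitions, and Section 4 presents the algorithm. Section 5 contains the lower bounds.

We write $p=\lfloor n/2\rfloor$ and $t_+=\max\{t,0\}$, and $e$ is a vector of ones. The symbol $\log$ denotes the binary logarithm. A halfspace is a set $\{x: g(x)\ge s\}$ with $g$ affine, possibly constant. Copies of a point in a multiset count as different elements. The data are rational, and running time is measured in the Turing model.

## 2. Error Function

We represent the hyperplane $(v,\gamma)$ by the affine function $g(x)=v^Tx-\gamma+1$. As in Ref. 2, $v=0$ is permitted. For functions $g_1,\dots,g_H$, put $\varphi=\max_j g_j$. The error function (8) of Ref. 2 is then

$$f(g_1,\dots,g_H)=\frac1m\sum_{a\in\mathscr A}[\varphi(a)]_++\frac1k\sum_{b\in\mathscr B}[2-\varphi(b)]_+. \tag{1}$$

Comparing each term with an integral of an indicator gives

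$$f\ \ge\ \int_0^2\left(\frac{|\{a\in\mathscr A:\varphi(a)\ge s\}|}{m}+\frac{|\{b\in\mathscr B:\varphi(b)<s\}|}{k}\right)ds. \tag{2}$$

For $z=(u,y)\in\mathbb R^{\mathscr A}\times\mathbb R^{\mathscr B}$, let

$$F(z)=\frac1m\sum_a u_a+\frac1k\sum_b y_b .$$

Each assignment $S:\mathscr B\to\{1,\dots,H\}$ defines a linear program in $u$, $y$ and the coefficients of the $g_j$:

$$\xi(S)=\min\{F(u,y):\ u,y\ge0,\ \ u_a\ge g_j(a)\ \ \forall a,j,\ \ y_b\ge2-g_{S(b)}(b)\ \ \forall b\}. \tag{3}$$

**Proposition 2.1.**

(i) The functions in an optimal solution of (3) have error at most $\xi(S)$.

(ii) If $S$ assigns each $b$ to an index maximizing $g_j(b)$, then $\xi(S)\le f(g_1,\dots,g_H)$.

(iii) The minimum $f_h^*$ is attained. One can compute an integer $q$, polynomially bounded in the encoding length of $\mathscr A$ and $\mathscr B$, such that all the values $\xi(S)$ and $f_h^*$ lie in $\{0\}\cup[2^{-q},2]$.

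**Proof.** Statements (i) and (ii) follow by comparing (1) and (3). They show that $f_h^*$ is the least value of $\xi(S)$ over the assignments with $H=h$. Zero functions give $\xi(S)\le2$.

Unused indices may be deleted from (3), so we may suppose that $H\le k$. The programs (3) then have uniformly polynomial encoding length, and so do their optimal values. □

In particular, $f_h^*=f_k^*$ for $h\ge k$. We may therefore assume $h\le k$ in the algorithm.

## 3. Partitions Compatible with All Polyhedra

A halfspace *meets* a class of a partition if it contains some element of the class. It *splits* the class if it contains some elements but not all.

We use the following results of Matoušek. Fix $n\ge2$. For $N$ points in general position in $\mathbb R^n$ and $2\le r\le N/2$, there are two partitions, each into $O(r)$ classes of $O(N/r)$ points, with these properties.

(M1) In the first, every halfspace splits $O(r^{1-1/n})$ classes (Ref. 11).

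(M2) In the second, every halfspace containing at most $N/r$ of the points splits $O(r^{1-1/p}+\log r)$ classes (Ref. 12).

The implied constants depend only on $n$. For fixed $r$, both partitions can be computed deterministically in polynomial time.

These statements extend to rational multisets. Every subset cut off by a halfspace is strictly cut off by an affine function of polynomial encoding length. Move the $i$th element by $\tau(i,i^2,\dots,i^n)$. For a sufficiently small $\tau>0$ of polynomial encoding length, all such subsets are still cut off by halfspaces. The moved points are in general position, because each relevant determinant is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant.

**Lemma 3.1.** Fix $n\ge2$. There is an integer $c=c(n)\ge2$ with the following property. For each fixed integer $r\ge2$, a finite rational multiset $X$ can be partitioned in polynomial time into at most $cr$ classes such that, if $C$ is the class of a uniformly random element,

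(i) any given halfspace splits $C$ with probability at most $1/2$;

(ii) any given halfspace containing at most $|X|/(cr)$ elements meets $C$ with probability at most $c\,r^{-1/p}\log r$.

**Proof.** If $|X|\le cr$, use singletons. Otherwise, apply (M1) with a parameter $r_0=r_0(n)$ so large that the classes split by any halfspace contain at most half of the elements. Apply (M2) with parameter $r$, and take the common refinement. It has $O(r_0r)$ classes.

A halfspace that splits a class of the refinement splits both of the classes containing it. This gives (i). It also shows that a halfspace as in (ii) splits $C$ with probability $O(r^{-1/p}\log r)$. Such a halfspace contains $C$ with probability at most $1/(cr)$. Taking $c$ large enough completes the proof. □

We now apply the lemma recursively. Property (ii) is the efficient one, but it is available only when all the halfspaces under consideration contain few elements of the current class. We show that, for most elements, the number of levels wasted for this reason is bounded independently of $h$.

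**Proposition 3.1.** Fix $n\ge2$ and $\delta>0$. There is a constant $\Lambda_0$ such that, for $h\ge1$ and $0<\eta\le1/2$, there is an integer

$$M\le\Lambda_0\,h^{p+\delta}\eta^{-\Lambda_0}$$

with the following property. Every finite rational multiset $X$ has a partition $\mathscr P(X)$ into at most $M$ classes such that, for any halfspaces $G_1,\dots,G_h$,

$$\bigl|\{x\in X\cap(G_1\cup\dots\cup G_h):\ \text{no }G_j\text{ contains the class of }x\}\bigr|\le\eta|X|. \tag{4}$$

The partition can be computed in time polynomial in $\log(h/\eta)$ and the encoding length of $X$.

**Proof.** Put $\beta=c\,r^{-1/p}\log r$. Choose the constant $r$ so large that

$$\beta\le1/2,\qquad \log(cr)/\log(1/\beta)\le p+\delta. \tag{5}$$

Define

$$\ell=\lceil\log(2cr)\rceil,\qquad J=\lceil2cr\ln(2/\eta)\rceil,\qquad I=\left\lceil\frac{\log(2h/\eta)}{\log(1/\beta)}\right\rceil,\qquad T=I+J\ell .$$

Apply Lemma 3.1 to $X$, then to each resulting class, and so on. Let $\mathscr P(X)$ be the partition at depth $T$, and let $M=(cr)^T$. By (5),

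$$M\le(cr)^{1+\ell}\,(2h/\eta)^{p+\delta}\,(2/\eta)^{2cr\ell\ln(cr)},$$

which has the required form. Each level has at most $|X|$ classes, which gives the time bound.

To prove (4), fix $G_1,\dots,G_h$ and imagine the recursion continued indefinitely. Choose $x$ uniformly in $X$, and let $X=C_0\supseteq C_1\supseteq\cdots$ be its classes. Given $C_0,\dots,C_i$, the element $x$ is uniform in $C_i$. Call a class $C$

- *covered*, if some $G_j$ contains it;
- *deep*, if it is not covered and some $G_j$ contains more than $|C|/(cr)$ of its elements;
- *shallow*, otherwise.

Every subclass of a covered class is covered.

*(a) Deep classes.* Condition on $C_0,\dots,C_i$, and suppose that $C_i$ is deep because of $G_j$. Then $x\in G_j$ with probability greater than $1/(cr)$. If $G_j$ splits $C_{i+\ell}$, it splits each of $C_{i+1},\dots,C_{i+\ell}$. By Lemma 3.1(i), this has probability at most $2^{-\ell}\le1/(2cr)$. Hence $C_{i+\ell}$ is covered with probability at least $1/(2cr)$.

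Let $i_1$ be the first deep index, and let $i_{t+1}$ be the first deep index that is at least $i_t+\ell$. Applying the preceding estimate at these stopping times gives

$$\Pr[i_{J+1}\text{ exists}]\le(1-1/(2cr))^J\le\eta/2 .$$

Every deep index lies in one of the intervals $[i_t,i_t+\ell)$. So, with probability at least $1-\eta/2$, there are at most $J\ell$ deep indices.

*(b) Shallow classes.* Let $Z_i$ be the number of indices $j$ such that $G_j$ meets $C_i$. Let $\sigma_i$ be the number of shallow classes among $C_0,\dots,C_{i-1}$. We always have $Z_{i+1}\le Z_i$. If $C_i$ is shallow, Lemma 3.1(ii) gives

$$\mathbb E[Z_{i+1}\mid C_0,\dots,C_i]\le\beta Z_i .$$

Thus $\beta^{-\sigma_i}Z_i$ is a nonnegative supermartingale with initial value at most $h$. By Markov's inequality,

$$\Pr[\sigma_T\ge I\text{ and }Z_T\ge1]\le h\beta^I\le\eta/2 .$$

Suppose now that neither exceptional event occurs and that $C_T$ is not covered. Then no earlier class is covered, so $\sigma_T\ge T-J\ell=I$. It follows that $Z_T=0$, so $x$ belongs to no $G_j$. This proves (4). □

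Randomness was used only in the analysis. The partition is deterministic and does not depend on the halfspaces.

## 4. Algorithm

Fix $n\ge2$ and $\delta>0$. Given $0<\varepsilon\le1$, put

$$\eta=1/\lceil10/\varepsilon\rceil,\qquad \kappa=1/(1-2\eta).$$

Let $M$ and $\mathscr P(X)$ be given by Proposition 3.1 with $\delta/2$ in place of $\delta$.

**4.1. Convex Constraints on the Errors.** We search in the space of error vectors $z=(u,y)\ge0$. For a nonempty multiset $X$ of points of $\mathscr B$, define

$$D_X(u,y)=\frac1{|X|}\sum_{C\in\mathscr P(X)}\min\Bigl\{\sum_{b\in C}[2-y_b-g(b)]_+:\ g\text{ affine},\ g(a)\le u_a\ \ \forall a\in\mathscr A\Bigr\}. \tag{6}$$

Each class chooses its own hyperplane, but all classes use the same allowances $u_a$.

Each minimum in (6) is a linear program, which is feasible because $g=0$ is allowed. The vector $z$ occurs only in the right-hand sides. Hence $D_X$ is convex, and optimal dual solutions give a subgradient in polynomial time. Moreover, $D_X$ is nonincreasing in every coordinate.

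Let $g_1^*,\dots,g_h^*$ attain $f_h^*$, and put $\psi=\max\{0,g_1^*,\dots,g_h^*\}$. Define $z^*=(u^*,y^*)$ by

$$u_a^*=\psi(a),\qquad y_b^*=[2-\psi(b)]_+ .$$

**Proposition 4.1.** We have $F(z^*)\le f_h^*$. Moreover, $D_X(z)\le2\eta$ for every $X$ and every $z\ge z^*$.

**Proof.** The first claim follows from (1). For the second, it suffices to take $z=z^*$. Each of $0,g_1^*,\dots,g_h^*$ is feasible in (6). For a class $C$, choose among them the function whose minimum over $C$ is largest, and call this minimum $t_C\ge0$.

Since $2-y_b^*=\min\{2,\psi(b)\}$, an element $b\in C$ contributes at most

$$[\min\{2,\psi(b)\}-t_C]_+=\int_0^2\mathbf 1[t_C<s\le\psi(b)]\,ds .$$

Fix $s>0$ and put $G_j=\{x:g_j^*(x)\ge s\}$. The condition $t_C<s\le\psi(b)$ says that $b$ lies in some $G_j$, while no $G_j$ contains $C$. By (4), it holds for at most $\eta|X|$ elements. Integration over $s$ gives the result. □

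**4.2. Finding Hyperplanes or a Cut.** Given $z=(u,y)\ge0$, we say that an affine function $g$ *serves* $b\in\mathscr B$ if

$$g(b)\ge2-y_b-4\eta .$$

We need the following form of the net theorem (Ref. 14). Given a finite multiset in a space of fixed dimension and $t\ge2$, one can select $O(t\log t)$ of its elements so that every halfspace containing at least a fraction $1/t$ of the multiset contains a selected element. The selection is deterministic and takes time polynomial in $t$ and the input length.

**Procedure 4.1.** The input is a rational vector $z\ge0$. Set $w_b=1$ for all $b\in\mathscr B$. Perform Steps 1–3 for $R=16M\lceil\log(2k)\rceil$ rounds, and then perform Step 4.

Step 1. Put $W=\sum_bw_b$. Form the multiset $X$ with $\lfloor2kw_b/W\rfloor$ copies of each $b$, and compute $\mathscr P(X)$.

Step 2. Solve the linear programs in (6). If $D_X(z)>2\eta$, return a subgradient of $D_X$ at $z$ and stop.

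Step 3. Among the optimal functions just found, record one that serves the most elements of $X$. Halve $w_b$ for every $b\in\mathscr B$ that it serves.

Step 4. Regard the $R$ recorded functions as points of $\mathbb R^{n+1}$, and apply the net theorem with $t=16M$. Return the selected functions, each multiplied by $\kappa$.

**Proposition 4.2.** Procedure 4.1 runs in time polynomial in $M$ and the encoding lengths of $z$, $\eta$ and the data. It returns either

(i) a vector $d\ne0$ with $d^Tz'<d^Tz$ for all $z'\ge z^*$; or

(ii) $O(M\log(2M))$ affine functions with error at most $\kappa F(z)$.

**Proof.** The time bound follows from Proposition 3.1 and the polynomial solvability of linear programs.

If Step 2 returns $d$, then, for $z'\ge z^*$, Proposition 4.1 gives

$$d^T(z'-z)\le D_X(z')-D_X(z)<0 .$$

This is (i).

Otherwise, $D_X(z)\le2\eta$ in every round. By Markov's inequality, at least half of the elements of $X$ are served by the function of their own class. Since $|X|\ge k$, the recorded function serves at least $k/(2M)$ elements. The weight $w_b$ is at least $W/(2k)$ times the multiplicity of $b$, so the points served have total weight at least $W/(4M)$. Each round therefore multiplies $W$ by at most $1-1/(8M)$.

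If $b$ is served in $s_b$ rounds, its final weight satisfies

$$2^{-s_b}\le k\exp(-R/(8M))\le\exp(-R/(16M)).$$

Thus $s_b\ge R/(16M)$. The functions that serve $b$ form a halfspace of $\mathbb R^{n+1}$, so Step 4 selects one of them, say $g$. For this function,

$$2-\kappa g(b)\le2-\kappa(2-4\eta-y_b)=\kappa y_b .$$

In addition, every selected $g$ satisfies $\kappa g(a)\le\kappa u_a$ for all $a\in\mathscr A$. Substitution in (1) gives (ii). □

**4.3. Main Result.** We use the central-cut ellipsoid method (Ref. 15, Theorem 3.2.1) in the following form. Let $Q$ be a closed convex set, possibly empty, in a given ball. Suppose that each query $z$ is answered by a vector $d\ne0$ with $d^Tz'\le d^Tz$ for all $z'\in Q$. Then the method produces an ellipsoid that contains $Q$ and has volume below a prescribed bound. The number and lengths of the queries, and the remaining work, are polynomial in the dimension and the encoding lengths of the radius and the volume bound.

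**Algorithm 4.1.**

Input Parameters. The sets $\mathscr A$ and $\mathscr B$, the reference number $h$ of hyperplanes, and the accuracy $\varepsilon$.

Main Iteration. Let $q$ be as in Proposition 2.1. Perform the following steps for $\theta=2^{-q-2}(1+\eta)^i$, $i=0,1,\dots$, up to and including the first value exceeding 4.

Step 1. Start the ellipsoid method in $\mathbb R^{m+k}$ from the ball of radius $(m+k)\theta$ about the origin, with volume bound $\frac12(\eta\theta/2)^{m+k}$.

Step 2. If a query $z$ violates $z\ge0$ or $F(z)\le\theta$, answer with the normal of a violated inequality. Otherwise, call Procedure 4.1. If it returns a vector, use that vector as the answer. If it returns functions, interrupt the ellipsoid method.

Step 3. If functions were returned, let $S$ assign each $b$ to one that is largest at $b$. Solve (3) and store the solution.

Output a stored solution of least error.

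**Theorem 4.1.** Fix $n\ge2$ and $\delta>0$. There is a constant $\Lambda=\Lambda(n,\delta)$ with the following property. For all disjoint nonempty finite sets $\mathscr A,\mathscr B\subset\mathbb Q^n$, all $h\ge1$, and all rational $\varepsilon\in(0,1]$, Algorithm 4.1 returns at most

$$\Lambda\,h^{\lfloor n/2\rfloor+\delta}\,\varepsilon^{-\Lambda}$$

hyperplanes whose error satisfies

$$f\le(1+\varepsilon)f_h^* .$$

The algorithm is deterministic, and its running time is polynomial in the input length and $1/\varepsilon$.

**Proof.** Each stored solution has $O(M\log(2M))$ hyperplanes, where $M\le\Lambda_0h^{p+\delta/2}\eta^{-\Lambda_0}$. This gives the bound on their number. There are $O(q/\eta)$ values of $\theta$. Since we may assume $h\le k$, Proposition 4.2 shows that each takes polynomial time.

We claim that a solution is stored whenever

$$f_h^*\le(1-\eta)\theta. \tag{7}$$

Consider the cube

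$$Q=\{z:\ z^*\le z\le z^*+(\eta\theta/2)e\}.$$

Its points satisfy $z\ge0$ and $F(z)\le f_h^*+\eta\theta\le\theta$. In particular, they lie in the initial ball. By these inequalities and Proposition 4.2(i), every answer in Step 2 is valid for $Q$. If the ellipsoid method were not interrupted, it would enclose $Q$ in an ellipsoid of at most half the volume of $Q$. This proves the claim. By Propositions 2.1 and 4.2(ii), the stored solution satisfies

$$f\le\xi(S)\le\kappa\theta. \tag{8}$$

If $f_h^*=0$, then (7) holds for $\theta=2^{-q-2}$. By (8), $\xi(S)<2^{-q}$. Proposition 2.1(iii) gives $\xi(S)=0$, so $f=0$.

If $f_h^*>0$, then $2^{-q}\le f_h^*\le2$. Hence (7) fails for the first value of $\theta$ and holds for the last. The least value for which it holds is at most $(1+\eta)f_h^*/(1-\eta)$. Since $\eta\le\varepsilon/10\le 1/10$, (8) gives

$$f\le\frac{1+\eta}{(1-\eta)(1-2\eta)}\,f_h^*\le(1+6\eta)f_h^*\le(1+\varepsilon)f_h^* . \qquad\square$$

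**Remark 4.1.** The number $f/(1+\varepsilon)$ is a lower bound on $f_h^*$. In particular, a positive final error proves that the sets are not $h$-polyhedrally separable. As noted in Ref. 2, a local minimum does not allow this conclusion. The output may also serve as the starting point of any descent method, which preserves the global bound.

## 5. Examples and Lower Bounds

The first example shows that local optimality gives no approximation factor. The second shows that the exponent in Theorem 4.1 cannot be lowered for $n=2,3$.

**Example 5.1.** On the first coordinate axis, let $\mathscr A=\{0\}$ and $\mathscr B=\{-1,1\}$. The functions $\pm2x_1$ show that $f_h^*=0$ for $h\ge2$. Now take $g_1=0$ and $g_2=\dots=g_h=-1$, which have error 2. After a small perturbation, $g_1$ is still the largest function at all three points, and

$$f\ge[g_1(0)]_++2-g_1(0)\ge2 .$$

So this is a local minimum, however large $h$ is.

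**Example 5.2.** Consider the points $(t,t^2)$, $t=1,\dots,2h+1$. Put those with odd $t$ in $\mathscr A$ and those with even $t$ in $\mathscr B$. On these points, the affine functions are the polynomials in $t$ of degree at most 2. The functions $2-2(t-2i)^2$, $i=1,\dots,h$, have zero error. A polynomial of degree at most 2 that is nonpositive on $\mathscr A$ cannot be at least 2 at two points of $\mathscr B$, since it would take the value 1 four times. Hence any finite approximation factor requires at least $h$ hyperplanes.

For $n\ge4$, there is a stronger obstruction, which is computational.

**Theorem 5.1.** Fix $n\ge4$, $0<\delta<1$, and $\Lambda\ge1$. Unless P = NP, no polynomial-time algorithm returns, for every rational input, at most $\Lambda h^{2-\delta}$ hyperplanes with $f\le\frac43f_h^*$.

**Proof.** It is NP-hard to approximate the minimum size $\tau$ of a vertex cover within the factor $1.36$ (Ref. 16). Take a graph with vertices $1,\dots,\nu$ and a nonempty edge set $E$. Put

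$$R=2400\nu^2,\qquad L=\lceil3200\Lambda\nu^2R^2\rceil^{\lceil1/\delta\rceil},\qquad N=\nu L,\qquad h=2N .$$

These numbers are polynomial in $\nu$, and $N\ge R$.

*(a) The instance.* Identify $(i,j)\in\mathbb Z^2$ with $(i,i^2,j,j^2,0,\dots,0)\in\mathbb R^n$. Divide the grid $\{1,\dots,N\}^2$ into $L^2$ blocks of size $\nu\times\nu$. In the local coordinates of each block, put the points $(v,v)$ in $\mathscr A$, and put the points $(v,w)$ with $v<w$ and $\{v,w\}\in E$ in $\mathscr B$. Thus $k=L^2|E|$. Add the points $(-i,-i)$, $i=1,\dots,k$, to $\mathscr A$, so that $m\ge k$.

For an integer $t$, the function $2-2(i-t)^2$ is affine on $\mathbb R^n$. It equals 2 on the row $i=t$ and is nonpositive on all other rows. There are similar functions for the columns. Use these functions for all rows and columns of the grid whose local index belongs to a minimum vertex cover. There are at most $h$ of them, and they give

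$$f_h^*\le2\tau L^2/m. \tag{9}$$

*(b) Level sets of an arbitrary solution.* Take $H\le\Lambda h^{2-\delta}$ affine functions with maximum $\varphi$. Fix $s\in(0,2)$, and let $\Omega=\{(i,j)\in\mathbb Z^2:\varphi(i,j)\ge s\}$. A *long run* is a maximal set of consecutive points of $\Omega$ in one row or column that has more than $R$ points. It may be infinite.

Each function has the form $\pi_1(i)+\pi_2(j)$, with $\pi_1,\pi_2$ of degree at most 2. There are real numbers $i_0,j_0$ such that $\pi_1$ is monotone on each side of $i_0$, and $\pi_2$ is monotone on each side of $j_0$. Call $(i,j)$ *exceptional* if $|i-i_0|<R$ and $|j-j_0|<R$ for one of the $H$ functions. The number of exceptional points is at most

$$4HR^2\le16\Lambda\nu^2R^2L^{2-\delta}\le L^2/200 .$$

Every nonexceptional point $(i,j)\in\Omega$ lies in a long run. Indeed, take a function that is at least $s$ at this point, and suppose, for example, that $|i-i_0|\ge R$. Then $\pi_1$ is monotone on $[i-R,i+R]$, so the function stays at least $s$ for $R$ steps in one of the two directions.

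In each of the $2N$ rows and columns, at most $N/R+2$ long runs meet the grid. The number of their endpoints is therefore at most

$$4N(N/R+2)\le12N^2/R=L^2/200 .$$

Thus at least $0.99L^2$ blocks contain neither an exceptional point nor an endpoint of a long run.

*(c) Counting the errors.* In such a block, every point of $\Omega$ lies in a complete row or column of the block that is contained in $\Omega$. Let $U=\{v:(v,v)\in\Omega\}$, in local coordinates. If the point of an edge lies in $\Omega$, then the edge has an endpoint in $U$. Adding to $U$ one endpoint of each remaining edge gives a vertex cover. Hence the block contains at least $\tau$ points of $(\mathscr A\cap\Omega)\cup(\mathscr B\setminus\Omega)$.

This holds for every $s\in(0,2)$. By (2) and $m\ge k$,

$$f\ge0.99\cdot2\tau L^2/m .$$

Together with (9), this shows that the supposed algorithm would give

$$0.99\,\tau\le mf/(2L^2)\le(4/3)\,\tau .$$

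Since $(4/3)/0.99<1.36$, this implies P = NP. □

For larger $n$, we relate the exponent to an average-case problem, following a pattern of reduction used in learning theory (Ref. 17). A random $p$-XOR system on variables $x_1,\dots,x_N\in\{\pm1\}$ consists of independent equations $x_{i_1}\cdots x_{i_p}=\sigma$, with the index tuple and the sign chosen uniformly and independently. Known polynomial-time methods for certifying that such a system is far from satisfiable need about $N^{p/2}$ equations (Ref. 18). Sum-of-squares proofs of constant degree fail for every smaller exponent (Ref. 19).

**Proposition 5.1.** Fix $n\ge6$ and $0<\delta<1$. Suppose that a polynomial-time algorithm always returns $O(h^{p/2-\delta})$ hyperplanes with $f\le(1+2^{-p-2})f_h^*$. Then a polynomial-time algorithm certifies, with probability $1-o(1)$, that no assignment satisfies $3/4$ of the equations of a random $p$-XOR system with $K=\lceil N^{(p-\delta)/2}\rceil$ equations.

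**Proof.** Map each equation to the point $(i_1,i_1^2,\dots,i_p,i_p^2)$, with a zero appended if $n$ is odd. Put the point in $\mathscr A$ if $\sigma=1$ and in $\mathscr B$ otherwise. Give up unless the points are distinct and $m,k\ge K/3$. Both conditions hold with probability $1-o(1)$, because $K^2/N^p\to0$ and $K\to\infty$.

Run the supposed algorithm with $h=pN+1$, and certify if its output has $f>2-2^{-p-1}$. For a set $Y$, write

$$\alpha(Y)=|\mathscr A\cap Y|/m-|\mathscr B\cap Y|/k .$$

We first show that the certificate is always correct. Suppose that an assignment violates at most $K/4$ equations. The set of index tuples on which its product is 1 has $\alpha\ge1-(K/4)/(K/3)=1/4$. This set is a disjoint union of $2^{p-1}$ product sets, so one of them, $Y=Y_1\times\dots\times Y_p$, has $\alpha(Y)\ge2^{-p-1}$.

Take the zero function and the functions $2-2(i_l-t)^2$, for $1\le l\le p$ and $t\in\{1,\dots,N\}\setminus Y_l$. Their maximum is 0 on $Y$ and 2 on all other tuples. Hence $f_h^*\le2-2\alpha(Y)\le2-2^{-p}$. The output then has $f\le2-2^{-p-1}$, and no certificate is issued.

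For a random system, condition on the index tuples. The sets $\{\varphi<s\}$ defined by $H=O(N^{p/2-\delta})$ functions cut out at most $\exp(O(H\log K))=\exp(o(K))$ subsets of the points. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the signs sum to $o(K)$ on all these subsets, including the whole set. Then $m,k=(1/2+o(1))K$, and $\alpha=o(1)$ uniformly on these subsets. By (2),

$$f\ge\int_0^2\bigl(1-\alpha(\{\varphi<s\})\bigr)\,ds=2-o(1),$$

so a certificate is issued. □

## 6. Conclusions

In fixed dimension, a polynomial number of linear programs suffices to bring the polyhedral separation error within a factor $1+\varepsilon$ of its global minimum for $h$ hyperplanes, on arbitrary rational data. The price, for fixed $\varepsilon$, is the use of $O(h^{\lfloor n/2\rfloor+\delta})$ hyperplanes. The exponent $\lfloor n/2\rfloor$ is optimal for $n=2,3$ and, unless P = NP, for $n=4,5$.

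For $n\ge6$ the best exponent remains open. Reducing it below half of $\lfloor n/2\rfloor$ would improve on the known methods for refuting random XOR systems. The constants in our construction are large, and we make no claim about its practical performance.
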